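# A Short Proof of Consistency for Generalized Thresholding of Covariance Matrices

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Rothman, Levina, and Zhu (2009) on the operator norm convergence rate of generalized thresholding. The proof combines a scalar inequality, valid for all real arguments, with a single exponential moment. It does not divide the covariances into large and small ones, treat the sample means separately, or quote a concentration inequality. It covers every generalized thresholding operator and every dimension $p\ge 2$ with $\log p/n\to0$, bounded or not. The same calculation gives explicit constants, a bound on the mean squared error, and recovery of the true zeros.

KEY WORDS: Covariance; Operator norm; Oracle inequality; Sparsity; Thresholding.

## 1. INTRODUCTION

When a covariance matrix is large and most of its elements are small, a natural way to estimate it is to set the small sample covariances to zero. Bickel and Levina (2008) and El Karoui (2008) showed that this estimator is consistent in the operator norm. Rothman, Levina, and Zhu (2009) allowed the surviving elements to be shrunk as well. They called a function $s_\lambda:\mathbb R\to\mathbb R$ a generalized thresholding operator if, for every $z$,

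(i) $|s_\lambda(z)|\le|z|$;

(ii) $s_\lambda(z)=0$ when $|z|\le\lambda$;

(iii) $|s_\lambda(z)-z|\le\lambda$.

Hard and soft thresholding, SCAD, and adaptive lasso are examples. Their main theorem says that all such operators attain the rate known for hard thresholding.

Earlier proofs of results of this kind take two main routes. The original one compares the estimator with the thresholded population matrix. This produces a bias term and five further terms, three of which are controlled by results of Bickel and Levina (2008). The second route works on the event that every sample covariance is accurate to within a fraction of $\lambda$, and compares the estimator directly with the truth. Versions appear in Cai and Liu (2011), Cai and Zhou (2012), and Avella-Medina et al. (2018). The simplest we know is that of Wainwright (2019, sec. 6.5), written for hard thresholding with a known mean.

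In this article we shorten the second route. We keep its overall plan, which is to bound the elementwise errors and add them along rows. However, our elementwise bound holds for every sample and has the same form for every element. All randomness is confined to one remainder, which we control directly from the moment assumption.

Section 2 introduces the scalar inequality, and Section 3 states the consistency and sparsity theorems. Section 4 compares the argument with earlier ones, and Section 5 gives two examples that clarify the assumptions. Proofs are collected in the Appendix and use no result from the works cited.

## 2. AN INEQUALITY FOR GENERALIZED THRESHOLDING

Write $x_+=\max(x,0)$. Because $|z|<2|z|-\lambda$ whenever $|z|>\lambda$, conditions (i) and (ii) imply

$$|s_\lambda(z)|\le(2|z|-\lambda)_+ . \tag{1}$$

The operator may jump at the threshold, but the right side of (1) is Lipschitz. We can therefore replace an observation $z$ by its target $\theta$ without asking on which side of the threshold either one lies.

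**Lemma 1.** If $s_\lambda$ satisfies (i) through (iii), then for all real $z$ and $\theta$,

$$|s_\lambda(z)-\theta|\le3\min(|\theta|,\lambda)+(2|z-\theta|-\lambda)_+ . \tag{2}$$

The first term involves no noise, and the second involves only the noise. Comparing the error of thresholding with $\min(|\theta|,\lambda)$ is an idea from wavelet shrinkage (Donoho and Johnstone 1994; Donoho et al. 1995), used for covariances by Cai and Zhou (2012). For $|z-\theta|\le\lambda/2$, (2) reduces to a familiar bound of that type. What we need is the form with no restriction on $z$.

Cai and Liu (2011) obtained a related simplification by assuming that $|s_\lambda(z)|\le c|\theta|$ whenever $|z-\theta|\le\lambda$. Their assumption excludes hard thresholding, whereas (1) holds for the whole class.

## 3. CONSISTENCY AND SPARSITY

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be iid vectors in $\mathbb R^p$, $p\ge2$, with covariance matrix $\Sigma=[\sigma_{ij}]$, and set

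$$\hat\Sigma=[\hat\sigma_{ij}]=\frac1n\sum_{k=1}^n(\boldsymbol X_k-\bar{\boldsymbol X})(\boldsymbol X_k-\bar{\boldsymbol X})^T .$$

This matrix is unaffected by translation, so we take $E\boldsymbol X_1=0$. The estimator is $s_\lambda(\hat\Sigma)=[s_\lambda(\hat\sigma_{ij})]$, and $\|\cdot\|$ denotes the operator norm.

The tail condition is that, for some constants $a>0$ and $K<\infty$,

$$E\exp(aX_{1j}^2)\le K,\qquad 1\le j\le p. \tag{3}$$

This is condition (5) of Rothman et al. (2009) with its uniform bound written out, as in Bickel and Levina (2008, sec. 2.3). Section 5.1 shows that the condition has to be read uniformly. By increasing $K$, we may and do assume that $K\ge e^a$. Gaussian data with variances at most $M$ satisfy (3) with $a=1/(4M)$ and $K=\max(\sqrt2,e^a)$.

For $0\le q<1$, the parameter class is

$$\mathcal U_\tau(q,c_0(p),M)=\Big\{\Sigma:\ \max_i\sigma_{ii}\le M,\ \ \max_i\sum_{j=1}^p|\sigma_{ij}|^q\le c_0(p)\Big\},$$

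with the convention $0^0=0$. We assume $c_0(p)>0$, since otherwise $\Sigma=0$ and the estimator is exact.

**Theorem 1 (Consistency).** Assume (i) through (iii) and (3). Fix $M'\ge16\sqrt K/a$, and suppose that $\lambda=M'\sqrt{(\log p)/n}\le4$. Then, for every $\Sigma\in\mathcal U_\tau(q,c_0(p),M)$,

$$\|s_\lambda(\hat\Sigma)-\Sigma\|\le3c_0(p)\lambda^{1-q}+R, \tag{4}$$

where the random variable $R\ge0$ satisfies

$$P(R>0)\le5/p^2\qquad\text{and}\qquad ER^2\le5\lambda^2. \tag{5}$$

In particular, if $\lambda=o(1)$, then uniformly on $\mathcal U_\tau(q,c_0(p),M)$,

$$\|s_\lambda(\hat\Sigma)-\Sigma\|=O_P\left(c_0(p)\Big(\frac{\log p}{n}\Big)^{(1-q)/2}\right). \tag{6}$$

Statement (6) is Theorem 1 of Rothman et al. (2009). Statements (4) and (5) also give the risk bound

$$\big(E\|s_\lambda(\hat\Sigma)-\Sigma\|^2\big)^{1/2}\le3c_0(p)\lambda^{1-q}+\sqrt5\,\lambda .$$

Cai and Zhou (2012) obtained a risk bound of this order for hard thresholding over weak $\ell_q$ classes, with jointly sub-Gaussian data and $p$ at least a power of $n$. Neither of those two assumptions is needed here.

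**Theorem 2 (Sparsity).** Assume (i) through (iii) and (3), and take $\lambda$ as in Theorem 1. With probability at least $1-5/p^2$, the following hold simultaneously for all $(i,j)$:

$$s_\lambda(\hat\sigma_{ij})=0\ \text{ if }\sigma_{ij}=0,\qquad\quad s_\lambda(\hat\sigma_{ij})\,\sigma_{ij}>0\ \text{ if }|\sigma_{ij}|>3\lambda/2.$$

The first assertion is a finite-sample form of the sparsity result of Rothman et al. (2009). The second requires a margin of order $\sqrt{(\log p)/n}$ above the threshold, as does Theorem 2 of Cai and Liu (2011). We return to this margin in Section 5.2.

## 4. COMPARISON WITH EARLIER PROOFS

Table 1 compares our proof with that of Wainwright (2019, Lemma 6.26 and Theorem 6.27), including the additions needed to reach (6) by that route.

*Table 1. Steps in two proofs of (6)*

| Task | Simplest earlier route | This article |
|---|---|---|
| Elementwise error | Restrict to a good event and treat large and small $\sigma_{ij}$ separately | Inequality (2), for every element and sample |
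| Sum along a row | Count the large elements and separately sum the small ones | $\min(x,\lambda)\le x^q\lambda^{1-q}$ |
| Second moments | Apply a tail bound for subexponential sums to squares, then polarize | One comparison of power series |
| Sample means | Add a second tail bound | Included in the preceding step |
| Bounded $p$ | Add a further probabilistic estimate | Read off from the same exponential moment |

The last row is needed because, for fixed $p$ and $M'$, the threshold has the same order as the noise. The probability of the good event then need not tend to 1.

The probabilistic ingredients are classical. Lemma 2 in the Appendix uses the exponential moment method of Bernstein and Chernoff, and a similar expansion appears in Cai and Liu (2011, Lemma 1). Adjoining a constant coordinate is the usual device for absorbing an intercept. Our contribution is the unrestricted inequality (2) and the resulting arrangement, in which this one computation is all the probability that is required.

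## 5. EXAMPLES: THE ROLE OF THE ASSUMPTIONS

Neither example is used in the proofs.

### 5.1 Uniformity of the Tail Condition

Finiteness of the expectations in (3), without a common bound, does not imply (6). Take $p=n$ and independent coordinates. Let the first equal $n$ or $-n$ with probability $1/(2n^2)$ each, and $0$ otherwise. Let the others be standard normal. Then $\Sigma=I\in\mathcal U_\tau(0,1,1)$, and $E\exp(X_{1j}^2/4)<\infty$ for every $j$. With probability at least $1-1/n$, however, the first coordinate vanishes in every observation, and then $\|s_\lambda(\hat\Sigma)-\Sigma\|\ge1$.

### 5.2 The Margin for Sign Recovery

Theorem 2 of Rothman et al. (2009) asserts sign recovery when all nonzero $|\sigma_{ij}|$ exceed a level $\tau$ with $\sqrt n(\tau-\lambda)\to\infty$. This condition is not sufficient, whatever the value of $M'$.

Take $p=2n$ and fix a positive integer $h$. For large $n$, let the coordinates form $n$ independent pairs of mean-zero variables with values $\pm1$, with covariance $\rho=\lambda+2h/\sqrt n$ within each pair. Condition (3) holds, and all nonzero elements of $\Sigma$ exceed $\tau=\lambda+h/\sqrt n$.

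The products $X_{k1}X_{k2}$ are bounded and have variance $1-\rho^2\to1$, and $E|\bar X_1\bar X_2|\le1/n$. By the Lindeberg theorem, $\sqrt n(\hat\sigma_{12}-\rho)$ is asymptotically standard normal, so $P(\hat\sigma_{12}>\lambda)\to\Phi(2h)<1$. Conditions (ii) and (iii) force $s_\lambda(z)\le0$ for $z\le\lambda$. Hence all signs are correct with probability at most $P(\hat\sigma_{12}>\lambda)^n\to0$.

Since this holds for each fixed $h$, it also holds when $h=h_n\to\infty$ slowly enough. Then $\sqrt n(\tau-\lambda)\to\infty$, yet sign recovery fails with probability tending to 1.

## APPENDIX: PROOFS

*Proof of Lemma 1.* Put $r=(2|z-\theta|-\lambda)_+$. By (1) and the triangle inequality, $|s_\lambda(z)|\le2|\theta|+r$, so $|s_\lambda(z)-\theta|\le3|\theta|+r$. By (iii), also $|s_\lambda(z)-\theta|\le\lambda+|z-\theta|\le3\lambda+r$. ∎

Adjoin the coordinate $X_{k0}=1$, which satisfies (3) because $K\ge e^a$. Define

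$$d_{ij}=\frac1n\sum_{k=1}^nX_{ki}X_{kj}-E(X_{1i}X_{1j}),\qquad D=\max_{0\le i,j\le p}|d_{ij}|.$$

For $1\le i,j\le p$ we have $d_{i0}=\bar X_i$, and therefore

$$|\hat\sigma_{ij}-\sigma_{ij}|=|d_{ij}-d_{i0}d_{j0}|\le D+D^2. \tag{A.1}$$

**Lemma 2.** Under (3), $\;Ee^{ntD}\le2(p+1)^2e^{nKt^2/a^2}$ for $0\le t\le a$.

*Proof.* Let $Y=\pm X_{1i}X_{1j}$. Since $|Y|\le(X_{1i}^2+X_{1j}^2)/2$, convexity gives $Ee^{a|Y|}\le K$. Comparing power series term by term gives $e^{tY}\le1+tY+(t/a)^2e^{a|Y|}$, and thus

$$Ee^{tY}\le1+tEY+Kt^2/a^2\le\exp(tEY+Kt^2/a^2).$$

By independence, $Ee^{\pm ntd_{ij}}\le e^{nKt^2/a^2}$. Now sum over $i$, $j$, and the two signs. ∎

*Proof of Theorem 1.* The operator norm of a symmetric matrix is at most its largest absolute row sum, as one sees by reading the eigenvalue equation at a coordinate of largest modulus. Sum (2) along a row, using (A.1) and $\min(|\sigma_{ij}|,\lambda)\le|\sigma_{ij}|^q\lambda^{1-q}$. This gives (4) with

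$$R=p\,(2D+2D^2-\lambda)_+ .$$

Put $V=4D/\lambda$. Since $\lambda\le4$, we have $2D+2D^2\le\lambda(V+V^2)/2$, so

$$R\le p\lambda V^2\,1(V>1). \tag{A.2}$$

Apply Lemma 2 with $t=32\lambda/M'^2$, which is at most $a^2/(2K)\le a$. Here $ntD=8V\log p$ and $nKt^2/a^2\le4\log p$, so $Ep^{8V}\le2(p+1)^2p^4\le5p^6$. For $V>1$ we have $V^4\le e^{4(V-1)}\le p^{8(V-1)}$. Consequently

$$P(V>1)\le E\big[V^4\,1(V>1)\big]\le5/p^2,$$

and (5) follows from (A.2).

Finally, (4), (5), and Markov's inequality give, for $T>0$,

$$P\Big(\|s_\lambda(\hat\Sigma)-\Sigma\|>(3+T)c_0(p)\lambda^{1-q}\Big)\le\min\Big(\frac5{p^2},\ \frac{80}{T^2c_0(p)^2}\Big),$$

where we used $\lambda^{2q}\le16$. Given $\varepsilon>0$, the first bound is below $\varepsilon$ for all but finitely many $p$. For those $p$, the second is below $\varepsilon$ once $T$ is large. This choice of $T$ does not depend on $n$, $p$, or the distribution, which proves (6). ∎

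*Proof of Theorem 2.* The proof of (5) did not use sparsity. On the event $R=0$, (A.1) gives $|\hat\sigma_{ij}-\sigma_{ij}|\le\lambda/2$ for all $(i,j)$. The first assertion then follows from (ii). By (iii), $|s_\lambda(\hat\sigma_{ij})-\sigma_{ij}|\le3\lambda/2$, which gives the second. ∎

## REFERENCES

Avella-Medina, M., Battey, H. S., Fan, J., and Li, Q. (2018), "Robust Estimation of High-Dimensional Covariance and Precision Matrices," *Biometrika*, 105, 271–284.

Bickel, P. J., and Levina, E. (2008), "Covariance Regularization by Thresholding," *The Annals of Statistics*, 36, 2577–2604.

Cai, T. T., and Liu, W. (2011), "Adaptive Thresholding for Sparse Covariance Matrix Estimation," *Journal of the American Statistical Association*, 106, 672–684.

Cai, T. T., and Zhou, H. H. (2012), "Optimal Rates of Convergence for Sparse Covariance Matrix Estimation," *The Annals of Statistics*, 40, 2389–2420.

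Donoho, D. L., and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1995), "Wavelet Shrinkage: Asymptopia?" (with discussion), *Journal of the Royal Statistical Society*, Ser. B, 57, 301–369.

El Karoui, N. (2008), "Operator Norm Consistent Estimation of Large-Dimensional Sparse Covariance Matrices," *The Annals of Statistics*, 36, 2717–2756.

Rothman, A. J., Levina, E., and Zhu, J. (2009), "Generalized Thresholding of Large Covariance Matrices," *Journal of the American Statistical Association*, 104, 177–186.

Wainwright, M. J. (2019), *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge: Cambridge University Press.
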